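# A short proof of the consistency of robust functional logistic regression

Claude

*Autonomous unpublished manuscript*

### Abstract

Boente and Valdora (2023) showed that weighted $M$-estimators computed on a sieve give strongly consistent predicted probabilities in functional logistic regression, and they bounded the rate of convergence. This note gives an elementary, self-contained proof of their theorem. It uses a scalar inequality, a count of the regions determined by hyperplanes and one symmetrization, with no entropy bounds or chaining. The argument also gives a faster rate, almost surely and under fewer assumptions. Two further statements of that paper, on the slope and on the linear predictor, are shown to be false as stated, and corrected versions are proved.

**Keywords:** Functional Data; Logistic Regression; Robust Estimation; Sieves; Symmetrization

**AMS Subject Classification:** 62G20; 62G35

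## 1 Introduction

Many classification problems have a curve as their explanatory variable. A standard model for them assumes that the observations $(y_i,X_i)$, $1\le i\le n$, are independent copies of a pair $(y,X)\in\{0,1\}\times L^2([0,1])$ with

$$
\mathbb P(y=1\mid X)=F(\alpha_0+\langle X,\beta_0\rangle),\qquad F(t)=\frac{e^t}{1+e^t}. \tag{1}
$$

Likelihood methods for (1) are vulnerable to misclassified observations. For covariates in $\mathbb R^p$, Bianco and Yohai (1996) addressed this by bounding the deviance, and Croux and Haesbroeck (2003) added weights to control leverage. For bounded functional covariates, Kalogridis (2023) studied penalized divergence estimators. Boente and Valdora (2023), henceforth BV, minimized the weighted Bianco–Yohai loss over a space of growing dimension $k_n$. All references to BV concern the arXiv version of August 2023.

The theorem reproved here is Theorem 3.1 of BV, which gives strong consistency and rates for the predicted probabilities. Their proof imports a VC-subgraph bound from Bianco et al. (2022) and a lower bound on the excess loss from Bianco et al. (2023). It then applies the covering theorem for VC classes and the chaining inequality (Theorems 2.6.7 and 2.14.1 in van der Vaart and Wellner, 1996). Almost sure convergence requires a separate uniform strong law. The faster rate in their Corollary 3.5 relies, in addition, on bracketing, consistency of the slope and a general rate theorem for sieves.

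None of these results is used below. Instead of bounding the difference between the population and empirical losses, we compare the population excess loss with *twice* the empirical one. A union bound then gives an error of order $(k_n/n)\log(n/k_n)$, which is already smaller than the $\sqrt{k_n/n}$ that BV obtain by chaining. All parts of their Theorem 3.1 and their Corollary 3.5 follow from this one inequality.

The general devices are known. Counting patterns on a doubled sample goes back to Vapnik and Chervonenkis (1971). The comparison with a multiple of the empirical loss appears in Györfi et al. (2002, Chapter 11), Wegkamp (2003) and Lecué and Mitchell (2012). The versions closest to ours are those of Liang et al. (2015) and Zhivotovskiy and Hanneke (2018). The moment inequality we need is the Bernstein condition of Bartlett and Mendelson (2006). Recently, Chardon et al. (2026) used hyperplane arrangements to bound the logistic likelihood ratio. The point specific to this note is that the Bianco–Yohai loss satisfies the Bernstein condition *conditionally on the covariate and for every value of the predictor*. The condition therefore survives both rounding and conditioning on a doubled sample, and no localization is needed.

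Section 2 recalls the estimators. Section 3 states the results, including a counterexample to Theorems 3.2 and 3.3 of BV, and Section 4 concludes. The proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the main theorem.

## 2 The estimators

Given $\rho:[0,\infty)\to\mathbb R$ with derivative $\psi$, put $G(p)=\int_0^p\psi(-\log u)\,du$ and

$$
\phi(y,t)=y\,\rho(-\log F(t))+(1-y)\,\rho(-\log[1-F(t)])+G(F(t))+G(1-F(t)).
$$

For $\theta=(\alpha,\beta)$, write $\ell_\theta(X)=\alpha+\langle X,\beta\rangle$, and let $\theta_0=(\alpha_0,\beta_0)$. Given a weight function $w$, define

$$
L_n(\theta)=\frac1n\sum_{i=1}^n w(X_i)\,\phi(y_i,\ell_\theta(X_i)),\qquad L(\theta)=\mathbb E\,L_n(\theta).
$$

Let $\mathcal M_k$ be the span of $k=k_n$ basis functions $B_1,\dots,B_k$. The estimator $\widehat\theta=(\widehat\alpha,\widehat\beta)$ minimizes $L_n$ over $\Theta_n=\mathbb R\times\mathcal M_k$, which we identify with $\mathbb R^d$, $d=k+1$. Its error is measured by

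$$
\pi_{\mathbb P}^2(\theta,\theta_0)=\mathbb E\left\{w(X)\,[F(\ell_\theta(X))-F(\ell_{\theta_0}(X))]^2\right\},
$$

where the expectation is over $X$ with $\theta$ held fixed.

## 3 Consistency results

Let $\mathcal H$ be $L^2([0,1])$ or $C([0,1])$. In both cases $\|\cdot\|_{\mathcal H}$ dominates the $L^2$ norm $\|\cdot\|$. Fix non-random elements $\widetilde\beta_k\in\mathcal M_k$ and set

$$
\widetilde\theta=(\alpha_0,\widetilde\beta_{k_n}),\qquad a_n=\|\widetilde\beta_{k_n}-\beta_0\|_{\mathcal H}.
$$

The assumptions keep the labels they have in BV.

- **A1** $\rho$ is bounded and continuously differentiable, $\psi$ is bounded and $\rho(0)=0$.
- **A3** $\psi\ge0$, and $\psi\ge A_0$ on $[0,\log 2]$ for some $A_0>0$.
- **A5** $w$ is a fixed measurable function with $0\le w\le1$.
- **A6** (a) $\mathbb E\,w(X)\|X\|<\infty$. (b) $\mathbb E\,w(X)\|X\|^2<\infty$.
- **A8** $k_n\to\infty$ and $k_n/n\to0$.
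- **A9** $\|\widetilde\beta_k-\beta_0\|_{\mathcal H}\to0$ as $k\to\infty$.
- **A10** $\|\widetilde\beta_k-\beta_0\|_{\mathcal H}=O(k^{-r})$ for some $r>0$, and $k_n\asymp n^{\varsigma}$ with $\varsigma<1/r$.

Define the estimation and approximation terms

$$
\epsilon_n=\frac dn\log\frac{en}{d},\qquad \Delta_n=\mathbb E\left\{w(X)\min(1,a_n^2\|X\|^2)\right\},
$$

with the convention $\epsilon_n=1$ when $d>n$.

**Theorem 3.1.** *Assume A1, A3 and A5. There is a constant $C$, depending only on $\rho$, such that for each $n$, with probability at least $1-2n^{-2}$,*

$$
\pi_{\mathbb P}^2(\theta,\theta_0)\le C(\epsilon_n+\Delta_n)\quad\text{for all }\theta\in\Theta_n\text{ with }L_n(\theta)\le L_n(\widetilde\theta). \tag{2}
$$

*In particular, the following hold almost surely.*

*(a) Under A8 and A9, $\pi_{\mathbb P}^2(\widehat\theta,\theta_0)\to0$.*

*(b) Under A6(a), $\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O(\sqrt{k_n/n}+a_n)$. With A10 as well, $\pi_{\mathbb P}(\widehat\theta,\theta_0)=O(n^{-\lambda})$ for $\lambda=\min(\varsigma r/2,(1-\varsigma)/4)$.*

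*(c) Under A6(b), $\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O(\sqrt{k_n/n}+a_n^2)$. With A10 as well, $\pi_{\mathbb P}(\widehat\theta,\theta_0)=O(n^{-\omega})$ for $\omega=\min(\varsigma r,(1-\varsigma)/4)$.*

**Remark 3.1 (Comments on assumptions).** Parts (a) to (c) contain Theorem 3.1 of BV. There, the rates hold in probability, and (c) also requires $\psi$ to have a bounded continuous derivative (their A4). Under A1, our form of A3 is equivalent to theirs. In A10, BV say that $k_n$ is of order $O(n^\varsigma)$, and they use this as an exact order when passing from $k_n^{-r}$ to $n^{-r\varsigma}$. Note also that (2) does not require the minimum of $L_n$ to be attained.

### 3.1 Rates of consistency

Inequality (2) also yields Corollary 3.5 of BV, without their assumptions of bounded covariates, identifiability and smoothness of $\psi$ and of the basis.

**Corollary 3.2.** *Assume A1, A3, A5, A6(b) and A10, and let $\eta=\min(r\varsigma,(1-\varsigma)/2)$. Then $\pi_{\mathbb P}(\widehat\theta,\theta_0)=O(n^{-\eta}\sqrt{\log n})$ almost surely. Moreover, $\gamma_n\pi_{\mathbb P}(\widehat\theta,\theta_0)=O(1)$ almost surely for any $\gamma_n\ge1$ with $\gamma_n=O(n^{r\varsigma})$ and $\gamma_n\sqrt{\log\gamma_n}=O(n^{(1-\varsigma)/2})$.*

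### 3.2 The slope and the linear predictor

Theorem 3.2 of BV asserts that $|\widehat\alpha-\alpha_0|+\|\widehat\beta-\beta_0\|_{\mathcal H}\to0$ almost surely. Their Theorem 3.3 asserts that $\gamma_n\widetilde\pi_{\mathbb P}(\widehat\theta,\theta_0)=O_{\mathbb P}(1)$, where $\gamma_n$ is as above and

$$
\widetilde\pi_{\mathbb P}^2(\theta_1,\theta_2)=\mathbb E\left\{w(X)\,\ell_{\theta_1-\theta_2}^2(X)\right\}.
$$

The hypotheses of those theorems are drawn from the assumptions above, A4, a weaker form A2 of A3, and the following ones.

- **A7** The $B_j$ belong to $\mathcal W^{1,\mathcal H}$, the first order Sobolev or Hölder space associated with $\mathcal H$.
- **A11** $\mathbb P(\ell_\theta(X)=0)=0$ for every $\theta\ne0$.
- **A12** $L(\theta)-L(\theta_0)\ge C_0^\star\,\widetilde\pi_{\mathbb P}^2(\theta,\theta_0)$ for some $C_0^\star>0$ and all $\theta$ in an $\mathbb R\times L^2$ neighbourhood of $\theta_0$.

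Both assertions can fail when all these assumptions hold.

**Proposition 3.3.** *Let $\rho$ satisfy A1 to A4, for instance $\rho(t)=1-e^{-t}$. Take $w\equiv1$, $\theta_0=0$, $k_n=\lceil n^{1/5}\rceil$ and the cosine basis. There is a bounded covariate $X$ for which A5 to A12 hold and such that, with probability tending to one, $L_n$ attains its minimum on $\Theta_n$ and every minimizer satisfies*

$$
\|\widehat\beta-\beta_0\|\ge4^{k_n}\qquad\text{and}\qquad\widetilde\pi_{\mathbb P}^2(\widehat\theta,\theta_0)\ge2^{k_n}.
$$

**Remark 3.2.** The proof of Lemma A.8 in BV treats the sphere $\{|\alpha|+\|\beta\|_{\mathcal W^{1,\mathcal H}}=1\}$ as compact in $\mathbb R\times\mathcal H$. It is only relatively compact, and its closure contains the origin, where A11 gives no information. Their Theorems 3.2 and 3.3 and their proof of Corollary 3.5 depend on that lemma. Their Theorem 3.1 does not.

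The two conclusions can be recovered under a small-ball condition of the kind used by Mendelson (2015).

- **A13** There is $\kappa>0$ such that $\mathbb E\left[w(X)\,\mathbb I\{|\ell_\theta(X)|\ge\kappa\,\widetilde\pi_{\mathbb P}(\theta,0)\}\right]\ge\kappa$ for all $\theta\in\mathbb R\times\mathcal H$.

When $w\equiv1$, every Gaussian $X$ satisfies A13, by the Paley–Zygmund inequality and the bound $\mathbb E\ell_\theta^4(X)\le3(\mathbb E\ell_\theta^2(X))^2$. For the slope we also need a sieve measure of ill-posedness, as in Blundell et al. (2007):

$$
\tau_n=\sup_{\theta\in\Theta_n\setminus\{0\}}\frac{|\alpha|+\|\beta\|_{\mathcal H}}{\widetilde\pi_{\mathbb P}(\theta,0)}.
$$

**Proposition 3.4.** *Assume A1, A3, A5, A6(b), A8, A9 and A13.*

*(a) Almost surely, $\widetilde\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O(\epsilon_n+a_n^2)$. Under A10, the conclusions of Corollary 3.2 therefore hold for $\widetilde\pi_{\mathbb P}$.*

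*(b) If $\tau_n^2(\epsilon_n+a_n^2)\to0$, then $|\widehat\alpha-\alpha_0|+\|\widehat\beta-\beta_0\|_{\mathcal H}\to0$ almost surely.*

## 4 Conclusion

Consistency and rates for the predicted probabilities follow from one finite-sample inequality, which holds for every distribution of the covariate. Recovering the linear predictor or the slope requires conditions beyond A1 to A12, such as those of Proposition 3.4. As in the theory of BV, the weights and the sieve dimension have been taken to be non-random.

## A Appendix

Multiplying $\rho$ by a positive constant does not change the estimator or the set of $\theta$ in (2). We may therefore assume that $\psi\le1$ and $\rho\le1/2$, with $A_0$ rescaled accordingly. Differentiating $\phi$ gives $\partial\phi(y,t)/\partial t=[F(t)-y]\,\nu(t)$, where

$$
\nu=(1-F)\,\psi(-\log F)+F\,\psi(-\log[1-F]).
$$

Hence

$$
\phi(y,t)-\phi(y,s)=\int_s^t[F(u)-y]\,\nu(u)\,du. \tag{3}
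$$

This derivative also appears in BV, and (3) is an instance of the integral representation of proper scoring rules (Schervish, 1989). The only properties of $\nu$ that we need are

$$
A_0F'\le\nu\le1,\qquad\int_{\mathbb R}\nu\le1. \tag{4}
$$

The bound $\nu\le1$ is immediate. For the lower bound, one of the two arguments of $\psi$ lies in $[0,\log2]$, and both coefficients are at least $F(1-F)=F'$. Finally, $\nu$ is the derivative of $\rho(-\log[1-F])-\rho(-\log F)$, so its integral equals $2\sup\rho$.

### A.1 Some preliminary results

The first lemma concerns a single Bernoulli variable. Its lower bound on $\mathbb Eg$ is due to Bianco et al. (2023, Lemma 3), and is reproved here.

**Lemma A.1.** *Let $s,t\in\mathbb R$, let $y$ be Bernoulli with mean $F(s)$, and put $g=\phi(y,t)-\phi(y,s)$. Then $|g|\le1$,*

$$
\frac{A_0}2[F(t)-F(s)]^2\le\mathbb Eg\le\min\{1,(t-s)^2\}\qquad\text{and}\qquad\mathbb Eg^2\le5\,\mathbb Eg .
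$$

*Proof.* Let $I$ be the interval with endpoints $s$ and $t$. By (3) and (4), $|g|\le1$ and

$$
\mathbb Eg=\int_I|F(u)-F(s)|\,\nu(u)\,du .
$$

The bounds on $\mathbb Eg$ follow from (4) and $F'\le1$.

Since $|(\log F')'|=|1-2F|\le1$, we have $F'(v)\ge F'(s)e^{-|v-s|}$ for all $v$. Integrating in $v$ gives

$$
|F(u)-F(s)|\ge F'(s)\left(1-e^{-|u-s|}\right)\ge\tfrac12F'(s)\min(1,|u-s|). \tag{5}
$$

Put $H(u)=\left|\int_s^u\nu\right|$, so that $H(u)\le\min(1,|u-s|)$ by (4). As $\operatorname{Var}(y)=F'(s)$, (3) and (5) yield

$$
\operatorname{Var}(g)=F'(s)H^2(t)=2\int_IF'(s)H(u)\,\nu(u)\,du\le4\,\mathbb Eg .
$$

Adding $(\mathbb Eg)^2\le\mathbb Eg$ finishes the proof. ∎

The next count is classical and is due to Schläfli; see also Cover (1965).

**Lemma A.2.** *If $f_1,\dots,f_m$ are affine functions on $\mathbb R^d$, the vector $(\mathbb I\{f_j(\theta)\ge0\})_{j\le m}$ takes at most $\sum_{j=0}^d\binom mj$ values.*

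*Proof.* Discard the constant functions and choose one point for each value of the vector. Add a sufficiently small positive constant to every $f_j$. The chosen points then lie in distinct open regions determined by the hyperplanes $\{f_j=0\}$.

Let $R(m,d)$ be the largest number of regions that $m$ hyperplanes determine in $\mathbb R^d$. The last hyperplane is cut by the others into at most $R(m-1,d-1)$ pieces, and each piece splits one region in two. Thus $R(m,d)\le R(m-1,d)+R(m-1,d-1)$, with $R(0,d)=R(m,0)=1$. The bound follows by induction from Pascal's rule. ∎

Write $Z=(y,X)$, let $P$ be its law and let $P_n$ be the empirical measure of the sample $Z_1,\dots,Z_n$. The excess loss is

$$
g_\theta(Z)=w(X)\left[\phi(y,\ell_\theta(X))-\phi(y,\ell_{\theta_0}(X))\right].
$$

For $d\le n$, put $N=e^{2n\epsilon_n}=(en/d)^{2d}$. Since $x\log(en/x)$ increases on $[1,n]$, we have $N\ge n^2$.

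**Lemma A.3.** *If $d\le n$, then with probability at least $1-1/N$,*

$$
Pg_\theta\le2P_ng_\theta+183\,\epsilon_n\qquad\text{for all }\theta\in\Theta_n .
$$

*Proof.* Both sides are continuous in $\theta$. We may thus restrict $\theta$ to rational coordinates, which makes all suprema below measurable.

*Step 1 (rounding).* Let $J=\lceil n/d\rceil$. Choose $c_1<\dots<c_{J-1}$ dividing $\mathbb R$ into $J$ intervals on which $\nu$ has equal integrals, and assign each $c_j$ to the interval on its right. Fix a point in each interval, and let $q(t)$ be the point fixed in the interval containing $t$. Define

$$
\bar g_\theta(Z)=w(X)\left[\phi(y,q(\ell_\theta(X)))-\phi(y,\ell_{\theta_0}(X))\right].
$$

By (3) and (4), $|g_\theta-\bar g_\theta|\le1/J\le\epsilon_n$. It therefore suffices to prove that

$$
S=\sup_\theta\,(P\bar g_\theta-2P_n\bar g_\theta)
$$

exceeds $180\,\epsilon_n$ with probability at most $1/N$. Lemma A.1, applied conditionally on $X$, and $w^2\le w$ give

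$$
|\bar g_\theta|\le1,\qquad\mathbb E(\bar g_\theta^2\mid X)\le5\,\mathbb E(\bar g_\theta\mid X). \tag{6}
$$

*Step 2 (counting).* Fix curves $x_1,\dots,x_{2n}$. The vector $(q(\ell_\theta(x_i)))_{i\le2n}$ is determined by the indicators $\mathbb I\{\ell_\theta(x_i)-c_j\ge0\}$. These involve $m=2n(J-1)\le2n^2/d$ affine functions of $\theta$. Put $z=(d/n)^2\le1$. By Lemma A.2, the number of values of the vector is at most

$$
\sum_{j=0}^d\binom mj\le z^{-d}(1+z)^m\le z^{-d}e^{mz}\le N .
$$

*Step 3 (symmetrization).* Draw $2n$ independent copies of $Z$, arranged in $n$ pairs. In the $i$-th pair, toss an independent fair coin to decide which member is called $Z_i$ and which $Z_i'$. This produces the sample and an independent copy of it. Put $U_i(\theta)=\bar g_\theta(Z_i')-2\bar g_\theta(Z_i)$. Jensen's inequality, applied to the expectation over the second sample, gives

$$
\mathbb E\,e^{nS/45}\le\mathbb E\,\sup_\theta\prod_{i=1}^ne^{U_i(\theta)/45}. \tag{7}
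$$

Let $\mathbb E_*$ denote expectation given the $2n$ covariates in the order drawn, so that only the responses and the coins remain random. Under this conditioning the pairs $(Z_i,Z_i')$ are independent, and $Z_i$ and $Z_i'$ have the same law.

Fix $\theta$ and put $\mu_i=\mathbb E_*\bar g_\theta(Z_i)$. Averaging (6) over the two covariates of the $i$-th pair gives $\mathbb E_*\bar g_\theta^2(Z_i)\le5\mu_i$. Hence $\mathbb E_*U_i=-\mu_i$ and, by Minkowski's inequality, $\mathbb E_*U_i^2\le45\mu_i$. Since $|U_i|\le3$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_*\,e^{U_i/45}\le1-\frac{\mu_i}{45}+\frac{45\mu_i}{45^2}=1 .
$$

Each product in (7) thus has conditional expectation at most $1$. By Step 2, once the covariates are given there are at most $N$ distinct products, viewed as functions of the responses and coins. Bounding their maximum by their sum gives $\mathbb E\,e^{nS/45}\le N$. By Markov's inequality,

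$$
\mathbb P(S>180\,\epsilon_n)=\mathbb P\left(e^{nS/45}>N^2\right)\le1/N. \qquad∎
$$

### A.2 Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Take $C=374/A_0$. If $d>n$, then (2) is trivial because $\pi_{\mathbb P}\le1\le C$. Suppose that $d\le n$.

By Lemma A.1, $|g_{\widetilde\theta}|\le1$, $Pg_{\widetilde\theta}\le\Delta_n$ and $Pg_{\widetilde\theta}^2\le5\Delta_n$. Hence $\mathbb E\exp g_{\widetilde\theta}(Z)\le1+6\Delta_n\le e^{6\Delta_n}$. Markov's inequality, applied to $\exp(nP_ng_{\widetilde\theta})$, shows that

$$
P_ng_{\widetilde\theta}\le6\Delta_n+2\epsilon_n
$$

with probability at least $1-1/N$. This bound and that of Lemma A.3 hold together with probability at least $1-2n^{-2}$. When they do, any $\theta\in\Theta_n$ with $L_n(\theta)\le L_n(\widetilde\theta)$ satisfies

$$
\frac{A_0}2\,\pi_{\mathbb P}^2(\theta,\theta_0)\le Pg_\theta\le2P_ng_{\widetilde\theta}+183\,\epsilon_n\le12\,\Delta_n+187\,\epsilon_n ,
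$$

where the first inequality comes from Lemma A.1. This proves (2).

By the Borel–Cantelli lemma,

$$
\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O(\epsilon_n+\Delta_n)\qquad\text{almost surely.} \tag{8}
$$

Since $x\log(e/x)\le2\sqrt x$ on $(0,1]$ and $d\le2k_n$, we have $\epsilon_n\le3\sqrt{k_n/n}$. It remains to bound $\Delta_n$.

(a) Here $a_n\to0$, so $\Delta_n\to0$ by dominated convergence.

(b) Since $\min(1,x^2)\le|x|$, we have $\Delta_n\le a_n\,\mathbb E\,w(X)\|X\|$.

(c) Directly, $\Delta_n\le a_n^2\,\mathbb E\,w(X)\|X\|^2$.

Under A10, $k_n/n=O(n^{\varsigma-1})$ and $a_n=O(n^{-r\varsigma})$, which gives the exponents $\lambda$ and $\omega$. ∎

*Proof of Corollary 3.2.* By (8) and the bound in (c), almost surely

$$
\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O(\epsilon_n+a_n^2)=O\left(n^{\varsigma-1}\log n+n^{-2r\varsigma}\right).
$$

This gives the first claim. If $\varsigma\ge1$, then $\gamma_n$ is bounded and the second claim is trivial.

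If $\varsigma<1$, it suffices to check that $\gamma_n^2\log n=O(n^{1-\varsigma})$. This is clear for those $n$ with $\gamma_n\le n^{(1-\varsigma)/4}$. For the others, $\log n\le4\log\gamma_n/(1-\varsigma)$, and the hypothesis on $\gamma_n$ applies. ∎

### A.3 Proof of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* The functions $B_1=1$ and $B_j(t)=\sqrt2\cos((j-1)\pi t)$, $j\ge2$, form an orthonormal basis of $L^2([0,1])$. Let

$$
X=\sum_{j\ge1}\xi_jB_j,\qquad\xi_j=\sigma_jV_j+2^{-j}\zeta_j .
$$

Here $V_j$ is uniform on $[-1,1]$, while $\zeta_j$ equals $1$ or $-1$ with probability $2^{-j-1}$ each and is $0$ otherwise. These variables and the response $y$, a fair coin, are all independent. The constants $\sigma_j\in(0,2^{-j}]$ are chosen in Step 3.

*Step 1 (the assumptions).* We have $\|X\|\le2$. Assumptions A5 to A10 hold with $\widetilde\beta_k=0$, $r=2$ and $\varsigma=1/5$.

If $\beta\ne0$, then $\langle\beta,B_j\rangle\ne0$ for some $j$, and $\ell_\theta(X)$ has a density given all the variables other than $V_j$. If $\beta=0$ and $\alpha\ne0$, then $\ell_\theta(X)$ never vanishes. This proves A11.

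If $|\alpha|+\|\beta\|<1/2$, then $|\ell_\theta(X)|\le1$. Lemma A.1 and (5) with $s=0$ give $L(\theta)-L(0)\ge A_0\,\widetilde\pi_{\mathbb P}^2(\theta,0)/128$, which is A12.

*Step 2 (existence of minimizers).* For fixed $n$, the set $\{\theta\in\Theta_n:\pi_{\mathbb P}^2(\theta,0)\le1/8\}$ is bounded. Otherwise it would contain a sequence with $\|\theta_m\|\to\infty$ and $\theta_m/\|\theta_m\|\to u\ne0$. By A11, $|\ell_{\theta_m}(X)|\to\infty$ almost surely, so $\pi_{\mathbb P}^2(\theta_m,0)\to1/4$, a contradiction.

By (2) with $\Delta_n=0$, this bounded set contains $\{\theta\in\Theta_n:L_n(\theta)\le L_n(0)\}$ with probability tending to one. On that event the continuous function $L_n$ attains its minimum. The same holds with $k_n-1$ in place of $k_n$, whatever the $\sigma_j$ are.

*Step 3 (choice of the $\sigma_j$).* Let $k=k_n$ and $\mathcal M_0=\{0\}$. For $\theta\in\mathbb R\times\mathcal M_{k-1}$ and $c\in\mathbb R$, put

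$$
Q_n(\theta,c)=\frac1n\sum_{i=1}^n\phi\big(y_i,\ell_\theta(X_i)+cV_{ik}\big),\qquad\Gamma_n=\inf_\theta Q_n(\theta,0)-\inf_{\theta,c}Q_n(\theta,c).
$$

The law of $\Gamma_n$ depends only on $n$ and $\sigma_1,\dots,\sigma_{k-1}$. We can therefore choose $\sigma_k$ recursively so that

$$
\mathbb P\left(0<\Gamma_n\le4^k\sigma_k\right)\le1/k \tag{9}
$$

for each of the finitely many $n$ with $k_n=k$.

*Step 4 (divergence).* Condition on the responses and on the first $k-1$ scores of every $X_i$. Suppose that $Q_n(\cdot,0)$ has a minimizer $\theta^-$, and put $t_i=\ell_{\theta^-}(X_i)$. Then

$$
\frac{\partial Q_n}{\partial c}(\theta^-,0)=\frac1n\sum_{i=1}^n[F(t_i)-y_i]\,\nu(t_i)\,V_{ik}.
$$

This is a combination of independent uniform variables with non-zero coefficients. It is almost surely non-zero, and hence $\Gamma_n>0$. Step 2 and (9) now give $\mathbb P(\Gamma_n>4^k\sigma_k)\to1$.

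With probability at least $1-n2^{-k}$, which tends to one, we also have $\zeta_{1k}=\dots=\zeta_{nk}=0$. In that case $L_n(\theta+(0,bB_k))=Q_n(\theta,\sigma_kb)$ for all $\theta\in\mathbb R\times\mathcal M_{k-1}$ and $b\in\mathbb R$. By (3) and (4), $Q_n$ is $1$-Lipschitz in $c$. The last coefficient of any minimizer of $L_n$ must therefore satisfy $\sigma_k|\widehat b_k|\ge\Gamma_n$.

Thus, with probability tending to one, $\|\widehat\beta\|\ge|\widehat b_k|>4^k$. Since the scores are centred and independent, on the same event

$$
\widetilde\pi_{\mathbb P}^2(\widehat\theta,0)\ge\widehat b_k^{\,2}\,\mathbb E\xi_k^2\ge16^k\,8^{-k}=2^k. \qquad∎
$$

*Proof of Proposition 3.4.* (a) Choose $T>0$ with $\mathbb P(|\ell_{\theta_0}(X)|>T)\le\kappa/2$. For any $\theta$, A13 shows that $w(X)$ has integral at least $\kappa/2$ over the event

$$
\left\{|\ell_{\theta_0}(X)|\le T,\ \ |\ell_{\theta-\theta_0}(X)|\ge\kappa\,\widetilde\pi_{\mathbb P}(\theta,\theta_0)\right\}.
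$$

Applying (5) on this event gives

$$
\pi_{\mathbb P}^2(\theta,\theta_0)\ge\frac\kappa8\,F'(T)^2\min\left\{1,\kappa^2\,\widetilde\pi_{\mathbb P}^2(\theta,\theta_0)\right\}.
$$

By (8), at $\theta=\widehat\theta$ the left side is almost surely $O(\epsilon_n+a_n^2)$, which tends to zero. The minimum therefore eventually equals its second term, which proves the bound. The rates follow as in the proof of Corollary 3.2.

(b) Since $\widehat\theta-\widetilde\theta\in\Theta_n$,

$$
|\widehat\alpha-\alpha_0|+\|\widehat\beta-\beta_0\|_{\mathcal H}\le\tau_n\left\{\widetilde\pi_{\mathbb P}(\widehat\theta,\theta_0)+\widetilde\pi_{\mathbb P}(\widetilde\theta,\theta_0)\right\}+a_n .
$$

By A6(b), $\widetilde\pi_{\mathbb P}(\widetilde\theta,\theta_0)=O(a_n)$. Together with part (a), this shows that the right side tends to zero almost surely. ∎
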